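# Maximally coupled symbolic time series with vanishing Kernel Cross-Spectral Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel Cross-Spectral Density (KCSD) with characteristic kernels measures pairwise dependence between two stationary time series. To conclude from it that the series are independent, one assumes a faithful graphical model. We ask whether knowledge of the two series taken separately can replace this assumption, or at least bound the dependence left undetected. For ergodic finite-alphabet series of positive entropy it can do neither. Given any two such series and a window length, we construct a stationary coupling whose KCSD vanishes for all kernels on these windows and whose mutual information rate is the largest possible. When the series of smaller entropy is Bernoulli, for instance a mixing Markov chain, it can even be a deterministic function of the other. The construction rests on a strengthening of Sinai's factor theorem, in which the i.i.d. factor leaves the means of finitely many given observables exactly unchanged. We also locate the boundary of the phenomenon. Two one-sample distributions are the marginals of ergodic positive-entropy series for which pairwise independence forces independence, in every stationary coupling, if and only if both have infinite Shannon entropy.

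## 1 Introduction

Most kernel methods for detecting a coupling between time series compare one sample, or one short window, of each series at many lags [2, 3, 4]. Besserve, Logothetis and Schölkopf [1] collect these comparisons in the Kernel Cross-Spectral Density (KCSD) operator and apply it to vector-valued and symbolic data. With characteristic kernels, it vanishes exactly when the series are pairwise independent [1, Theorem 1]. Independence of the entire series follows if their joint law is Markov and faithful to a directed acyclic graph without confounders [1, Proposition 2]. Faithfulness is an assumption on the very coupling that is being tested. One would prefer an assumption on each series separately, such as mixing or the Markov property, or at least a bound on the information that the series can share when their KCSD is zero.

It is well known that pairwise independence is weaker than independence; see [5] for a recent discussion. The usual examples are parity constructions, as in [6], which choose the laws of the series to suit the algebra. The closest result for a prescribed law comes from data privacy. Rassouli, Rosas and Gündüz [7, Corollary 1.2] show that $n$ samples from a finite alphabet admit a randomized summary that is independent of each sample and leaves only $O(\log n)$ of their entropy undisclosed. For an i.i.d. source this can be repeated block by block. For a source with memory, the summaries of the other blocks bias each block. Passing to a stationary limit does not solve the problem, because information rate can be lost in weak limits. In ergodic theory, Sinai's theorem [8] extracts an i.i.d. factor of full entropy from any ergodic series of finite entropy. Later versions make this factor independent of a second factor, at the price of that factor's entropy [9, 10], make it monotone for i.i.d. sources [11], or make it approximate a given joining [12]. None of them makes it exactly independent of each sample of the series that generates it.

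In this paper we prove that Sinai's factor can be chosen with this independence, with no loss of entropy, for every ergodic finite-alphabet series (Theorem 2). It follows that any two such series have a stationary coupling with zero KCSD and maximal mutual information rate (Theorem 1). To our knowledge, even the existence of a dependent coupling with zero KCSD was not known for arbitrary positive-entropy laws. We then show that the failure of the pairwise criterion extends to all ergodic positive-entropy pairs in which one marginal has finite Shannon entropy, and that this condition on the marginals is sharp (Theorem 6). Section 4 gives examples, and two technical proofs are placed in the supplementary information.

## 2 Background and notations

**Stationary series, factors and couplings**

All series are stationary, indexed by $\mathbb Z$, and take values in standard Borel spaces. We write $X_{s:t}=(X(s),\dots,X(t))$ and denote the shift by $\sigma$. A *factor* of $X$ is a series $Y(t)=\varphi(\sigma^tX)$ with $\varphi$ measurable. A *coupling* is a joint law under which each of two series keeps its own law.

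We write $H$ for Shannon entropy, with $H(P)=\infty$ when $P$ is not purely atomic, and $h(X)$ for the entropy rate (Kolmogorov–Sinai entropy). The mutual information rate of a stationary coupling of finite-alphabet series is
$$\bar I(X_1;X_2)=h(X_1)+h(X_2)-h(X_1,X_2)\le\min\{h(X_1),h(X_2)\}.$$
Differential entropy is $h_{\rm d}$, relative entropy is $\mathrm{KL}$, and $|\cdot|$ applied to a vector is the $\ell^1$ norm.

If $Y_1$ and $Y_2$ are factors of $X_1$ and $X_2$ with the same law, we can draw one series $Y$ from that law and then draw $X_1$ and $X_2$ independently from their conditional laws given $Y_i=Y$. This is the relatively independent coupling *over* $Y$. It is stationary, and $Y$ is a factor of both series.

**Kernel Cross-Spectral Density operator**

Let $\mathbf X_i(t)$ be the image of $X_i(t)$, or of a window starting at $t$, in a reproducing kernel Hilbert space. Following [1], the KCSD is
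$$\mathbf S_{12}(\nu)=\sum_{k\in\mathbb Z}\mathbf C_{12}(k)e^{-2\pi\mathbf ik\nu},\qquad \mathbf C_{12}(k)=\mathrm{Cov}[\mathbf X_1(k),\mathbf X_2(0)].$$
Two series are *pairwise independent* if $X_1(s)$ and $X_2(t)$ are independent for all $s,t$. Pairwise independence of the samples, or of the windows, makes every $\mathbf C_{12}(k)$ zero for all bounded kernels on them.

**Classical results**

Let $p$ be a probability vector on a finite set $A$. A series is *Bernoulli* if it is isomorphic to an i.i.d. series. We use four published results.

- **Sinai–Thouvenot** [8, 9]; see also [10, Section 1]. Let $X$ be ergodic with $h(X)>0$, and let $X'$ be a factor of finite entropy, possibly trivial. If $H(p)\le h(X)-h(X')$, then $X$ has an i.i.d. factor with marginal $p$ that is independent of $X'$.
- **Ornstein** [13]. Bernoulli series of equal entropy are isomorphic. Absolutely regular finite-alphabet series, in particular mixing Markov chains, are Bernoulli.
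- **Marton** [14]. Any law $\lambda$ on $A^N$ can be coupled with $p^{\otimes N}$ so that the expected proportion of differing letters is at most $\sqrt{\mathrm{KL}(\lambda\|p^{\otimes N})/2N}$.
- **Strong Rokhlin lemma** [15]. Given an aperiodic ergodic system, a finite partition, an integer $n$ and $\rho>0$, there is a set $B$, independent of the partition, such that $B,\sigma B,\dots,\sigma^{n-1}B$ are disjoint and have total measure at least $1-\rho$.

## 3 Dependence that the KCSD does not measure

**Maximal coupling with vanishing KCSD**

Our main result holds whatever the laws of the two ergodic series.

**Theorem 1.** *Let $X_1,X_2$ be ergodic series on finite alphabets, and fix $w\ge1$.*

*(a) There is a stationary coupling in which every window of $w$ consecutive samples of either series is independent of the whole of the other series, and*
$$\bar I(X_1;X_2)=\min\{h(X_1),h(X_2)\}.$$

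*(b) If $X_2$ is Bernoulli and $h(X_2)\le h(X_1)$, then $X_2$ can be realized as a factor of $X_1$ in such a way that every window of $w$ consecutive samples of $X_1$ is independent of the whole of $X_2$.*

*In both cases $\mathbf S_{12}(\nu)=0$ for every $\nu$ and all kernels on windows of length $w$.*

The coupling in (b) is ergodic, and it is mixing if $X_1$ is. We do not claim ergodicity in (a). In both cases the kernel periodogram of [1] has mean zero at every sample size, and so does the two-trial estimate of the squared KCSD norm [1, Corollary 8].

Theorem 1 follows from a version of Sinai's theorem with linear constraints.

**Theorem 2.** *Let $X$ be an ergodic series and $f$ an integrable $\mathbb R^m$-valued function of its trajectory. For every finite probability vector $p$ with $H(p)\le h(X)$, there is an i.i.d. factor $Y$ of $X$ with marginal $p$ such that*
$$\mathbb E[f(X)\mid Y]=\mathbb Ef(X)\quad\text{almost surely}.$$

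The conditioning is on the whole trajectory of $Y$. By stationarity the identity also holds for every $f\circ\sigma^t$.

*Proof of Theorem 1.* Choose $p$ with $H(p)=\min\{h(X_1),h(X_2)\}$. Apply Theorem 2 to each $X_i$, with $f$ the vector of indicators of the possible values of $(X_i)_{1:w}$. Couple the two series over the resulting factor $Y$. If $F_1$ is a function of a window of $X_1$ and $F_2$ is a bounded function of $X_2$, then
$$\mathbb E[F_1F_2]=\mathbb E\big[\mathbb E[F_1|Y]\,\mathbb E[F_2|Y]\big]=\mathbb EF_1\,\mathbb EF_2 .$$
The same holds with the series exchanged. Submodularity of entropy gives
$$h(X_1,X_2)+h(Y)\le h(X_1,Y)+h(X_2,Y)=h(X_1)+h(X_2).$$
Hence $\bar I(X_1;X_2)\ge H(p)$, which proves (a). For (b), Ornstein's theorem realizes $X_2$ as a factor of $Y$, and each window of $X_1$ is independent of $Y$. $\square$

**Bias and defect of a code**

We turn to Theorem 2. The case $H(p)=0$ is trivial, so assume that $H(p)>0$ and that $p$ has full support. Sinai's theorem gives a factor $U$ of $X$ with law $\mu=p^{\otimes\mathbb Z}$. We look for $Y$ among the factors of $U$, so we may replace $f$ by $\mathbb E[f|U]$. After centering and scaling, $f$ is a function of $U$ with $\mathbb Ef=0$ and $\mathbb E|f|\le1$. Put
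$$v_N(U)=\big(f(\sigma U),\dots,f(\sigma^NU)\big)\in\mathbb R^d,\qquad d=mN .$$

A *code* is a measurable map $\varphi:A^{\mathbb Z}\to A$, with output $Y^\varphi(t)=\varphi(\sigma^tU)$. Its *bias* and *defect* are
$$\beta(\varphi)=\mathbb E\big|\mathbb E[f(U)|Y^\varphi]\big|,\qquad \Delta(\varphi)=\mathbb E[-\log p(\varphi(U))]-h(Y^\varphi).$$
By martingale convergence, and because $H(Y^\varphi_{1:N})/N$ decreases to $h(Y^\varphi)$,
$$\beta(\varphi)=\sup_N\frac1N\mathbb E\big|\mathbb E[v_N(U)|Y^\varphi_{1:N}]\big|,\qquad \Delta(\varphi)=\sup_N\frac1N\mathrm{KL}\big(\mathrm{law}(Y^\varphi_{1:N})\,\|\,p^{\otimes N}\big),\tag{1}$$
and both suprema are also limits. For fixed $N$, both expressions are continuous under convergence of $\varphi$ in probability. Thus $\beta$ and $\Delta$ are lower semicontinuous. We need a code with $\beta=\Delta=0$.

**Masking a small bias**

The main difficulty is to remove a small bias exactly, with no regularity assumption on $f$. We will hide the bias under a noise that is itself a conditional mean of $v_N$, computed from an independent copy of $U$.

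Write $Z\prec r$ if $Z$ has the law of $r\,\mathbb E[v_N(U)|\mathcal G]$, for some $\sigma$-field $\mathcal G$ on some probability space carrying $U\sim\mu$. Such a vector is centered and satisfies $\mathbb E|Z|\le rN$. Moreover,
$$Z_i\prec r_i\ \text{ independent},\quad \sum\nolimits_i r_i\le r\quad\Longrightarrow\quad\sum\nolimits_i Z_i\prec r.\tag{2}$$
To see this, take independent pairs $(U_i,Z_i)$ with $Z_i=r_i\mathbb E[v_N(U_i)|Z_i]$. Let $U$ equal $U_i$ with probability $r_i/r$, and a fresh copy with the remaining probability. Then $r\,\mathbb E[v_N(U)|(Z_i)_i]=\sum_iZ_i$.

Let $G$ be uniform on $[-\frac12,\frac12]^d$, so that $h_{\rm d}(G)=0$, and define
$$c_N(r)=\frac1N\sup\{h_{\rm d}(Z+G):\ Z\prec r,\ Z\text{ independent of }G\}.$$
The maximum entropy property of the Laplace law reads
$$\mathbb E|W|\le ad\quad\Longrightarrow\quad h_{\rm d}(W)\le d\log(2ea).\tag{3}$$
Therefore $0\le c_N(r)\le m\log(2e(r+1))$. Fix an infinite set $\mathcal N$ of integers along which $c_N(r)$ converges to a limit $c(r)$ for every positive integer $r$, and put
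$$D=\limsup_{r\to\infty}\frac{c(r)}{\log r}\in[0,m].$$

**Lemma 3.** *[Masking] For all $\varepsilon,\theta\in(0,1)$ there is $\eta>0$ such that the following holds for every $\tau>0$ and all sufficiently large $N\in\mathcal N$. If $b\prec1$ and $\mathbb E|b|\le\eta N$, there are $Z\prec\varepsilon$ and $\tau'\in(0,\tau]$ such that, with $b,Z,G$ independent,*
$$I(b\,;\,b+Z+\tau'G)\le\theta N.$$

The point is that $\eta$ does not depend on $\tau$.

*Proof.* Fix an integer $q\ge1+1/\varepsilon$ and put $\gamma=\theta/(4\log q)$. There are arbitrarily large integers $r$ with
$$c(r)\ge(D-\gamma)\log r.\tag{4}$$
Let $n$ be the largest integer with $1+q+\dots+q^n\le r$, so that $\log(2r)\le(n+3)\log q$. Choose $r$ satisfying (4) and so large that $n\ge3+(8m+6)/\theta$. Set $\eta=1/r$.

Given $\tau$, there is an integer $u\ge1/\tau$ with
$$c(2ru)-c(u)\le(D+\gamma)\log(2r).\tag{5}$$
Otherwise, summing along the powers of $2r$ would contradict the definition of $D$.

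For large $N\in\mathcal N$ we have $c_N(2ru)\le c(2ru)+1$, and we can choose $Z_0\prec u$ and $Z'\prec r$ with
$$h_{\rm d}(Z_0+G)\ge N(c(u)-1),\qquad h_{\rm d}(Z'+G')\ge N(c(r)-1),$$
where $G'$ is a copy of $G$. Let $b_1,\dots,b_n$ be copies of $b$, take all these vectors independent, and set
$$W_j=Z_0+G+u\sum_{i=1}^jq^ib_i,\qquad 0\le j\le n.$$
By (2), $W_j-G\prec u(1+q+\dots+q^j)$.

We use the entropy form of Ruzsa's triangle inequality [16]. For independent $W,V,V'$,
$$h_{\rm d}(V+W)+h_{\rm d}(V'-W)\ge h_{\rm d}(V+V',\,V'-W)\ge h_{\rm d}(V+V')+h_{\rm d}(W).$$
The first step is subadditivity and a unimodular change of variables. The second is the chain rule followed by conditioning on $(V,V')$. Take $W=W_n$, $V=uZ'$ and $V'=uG'$. All the entropies are finite, and:

- $h_{\rm d}(V+V')\ge d\log u+N(c(r)-1)$, by the choice of $Z'$.
- $h_{\rm d}(V+W_n)\le N(c(2ru)+1)$, since $V+W_n-G\prec2ru$.
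- $h_{\rm d}(V'-W_n)\le d\log u+3d$ by (3), since $\mathbb E|G'-W_n/u|\le d/2+N+r\eta N\le3d$.

Together with (4) and (5), these bounds give
$$\frac{h_{\rm d}(W_n)-h_{\rm d}(W_0)}N\le c(2ru)-c(u)-c(r)+3m+3\le2\gamma\log(2r)+4m+3\le n\theta.$$
So some $j\in\{1,\dots,n\}$ satisfies $I(b_j;W_j)=h_{\rm d}(W_j)-h_{\rm d}(W_{j-1})\le\theta N$. Finally,
$$\frac{W_j}{uq^j}=b_j+Z+\tau'G,\qquad Z=\frac{W_{j-1}-G}{uq^j}\prec\frac1{q-1}\le\varepsilon,\qquad\tau'=\frac1{uq^j}\le\tau.\qquad\square$$

**Exact cancellation and coding**

Call a stationary coupling $(U,Y)$ of $\mu$ with $\mu$ *balanced* if $\mathbb E[f(U)|Y]=0$. The independent coupling is one example. The next lemma shows that a code with small bias and defect is close to a balanced coupling.

**Lemma 4.** *[Cancellation] For every $\delta\in(0,1)$ there is $\eta>0$ such that, if $\beta(\varphi)\le\eta$ and $\Delta(\varphi)\le\eta$, some balanced coupling satisfies $\mathbb P(Y(0)\ne\varphi(U))\le\delta$.*

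*Proof.* Apply Lemma 3 with $\varepsilon=\delta/2$ and $\theta=\delta^2/4$, and decrease $\eta$ so that $\eta\le\theta$. Fix $\tau>0$ and a large $N\in\mathcal N$. Let $\Xi=Y^\varphi_{1:N}$ and $b=\mathbb E[v_N(U)|\Xi]$. Then $b\prec1$, and $\mathbb E|b|\le\eta N$ by (1).

Take $Z$ and $\tau'$ from Lemma 3. Realize $Z=\varepsilon\,\mathbb E[v_N(U')|Z]$ with $U'\sim\mu$, where $U$, $(U',Z)$ and $G$ are independent. Put $R=b+Z+\tau'G$. Since $I(\Xi;R)=I(b;R)$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\Xi|R)\,\|\,p^{\otimes N}\big)=I(\Xi;R)+\mathrm{KL}\big(\mathrm{law}(\Xi)\,\|\,p^{\otimes N}\big)\le2\theta N.$$
Apply Marton's inequality conditionally on $R$, and then Jensen's inequality. From $(\Xi,R)$ and fresh randomness we obtain a word $\Xi'\sim p^{\otimes N}$ that is independent of $R$ and differs from $\Xi$ in an expected proportion at most $\sqrt\theta=\delta/2$ of its letters.

Given $(\Xi,Z,G)$ and the fresh randomness, $v_N(U)$ has mean $b$ and $\varepsilon v_N(U')$ has mean $Z$. Also $\mathbb E[R|\Xi']=\mathbb ER=0$. Hence
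$$\mathbb E[v_N(U)+\varepsilon v_N(U')\mid\Xi']=\mathbb E[b+Z\mid\Xi']=-\tau'\,\mathbb E[G\mid\Xi'].$$
Using an independent coin, let $U^*=U$ with probability $1/(1+\varepsilon)$ and $U^*=U'$ otherwise. Then $U^*\sim\mu$, every coordinate of $\mathbb E[v_N(U^*)|\Xi']$ lies in $[-\tau,\tau]$, and
$$\frac1N\sum_{t=1}^N\mathbb P\big(\Xi'(t)\ne\varphi(\sigma^tU^*)\big)\le\frac\delta2+\varepsilon=\delta.$$

Extend $\Xi'$ to a two-sided sequence with independent letters of law $p$. Let $\lambda$ be the average over $1\le t\le N$ of the laws of $(\sigma^tU^*,\sigma^t\Xi')$. It is a coupling of $\mu$ with $\mu$ satisfying $\lambda\{(x,y):y(0)\ne\varphi(x)\}\le\delta$ and $|\int f(x)s(y)\,d\lambda|\le m\tau$ whenever $|s|\le1$.

Let $\tau\to0$ and $N\to\infty$ along a subsequence for which $\lambda$ converges weakly. The limit is stationary. The first marginal is fixed, so $\int F(x)s(y)\,d\lambda$ converges for continuous $s$ and every $F\in L^1(\mu)$, by approximating $F$ with continuous functions. Taking $F=f$ and $F=\mathbf 1\{\varphi=a\}$ shows that the limit has the required properties. $\square$

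In the other direction, a balanced coupling can be imitated by a code. The proof, given in the supplementary information, combines a random block code with a Rokhlin tower.

**Lemma 5.** *[Coding] Let $(U,Y)$ be balanced, let $\varphi$ be a code, and let $\eta>0$. There is a code $\psi$ with $\beta(\psi)\le\eta$, $\Delta(\psi)\le\eta$ and*
$$\mathbb P(\psi(U)\ne\varphi(U))\le\mathbb P(Y(0)\ne\varphi(U))+\eta.$$

*Proof of Theorem 2.* Let $\eta_j\le2^{-j}$ be given by Lemma 4 for $\delta=2^{-j}$. Lemma 5, applied to the independent coupling, gives a code $\varphi_1$ with bias and defect at most $\eta_1$. Suppose that $\varphi_j$ has bias and defect at most $\eta_j$. Lemmas 4 and 5 then give $\varphi_{j+1}$, with bias and defect at most $\eta_{j+1}$ and
$$\mathbb P(\varphi_{j+1}(U)\ne\varphi_j(U))\le2^{1-j}.$$
The codes converge almost surely to a code $\varphi$, and lower semicontinuity gives $\beta(\varphi)=\Delta(\varphi)=0$. By (1), $Y^\varphi$ has law $\mu$. $\square$

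**An entropy threshold for the marginals**

Theorem 2 handles finitely many observables, whereas a characteristic kernel on an infinite domain involves infinitely many. Whether the pairwise criterion must fail then depends on the entropy of a single sample.

**Theorem 6.** *Let $P_1,P_2$ be probability laws on standard Borel spaces.*

*(a) Suppose $H(P_1)<\infty$. Let $X_1,X_2$ be any ergodic series with marginals $P_1,P_2$, and let $0<h<\min\{h(X_1),h(X_2)\}$. There is a stationary coupling in which the series share an i.i.d. factor of entropy $h$, and each sample of $X_1$ is independent of the whole of $X_2$.*

*(b) Suppose $H(P_1)=H(P_2)=\infty$. There are Bernoulli series $X_1,X_2$ of positive entropy, with marginals $P_1,P_2$, whose only pairwise independent coupling is the independent one.*

For the series in (b), a vanishing KCSD with characteristic kernels implies full independence by [1, Theorem 1], with no graphical assumption. They come from the following lemma, proved in the supplementary information.

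**Lemma 7.** *[Single samples can span $L^1$] If $H(P)=\infty$, there is a Bernoulli series $X$ of positive entropy with marginal $P$ such that the finite sums $\sum_tg_t(X(t))$, with bounded $g_t$, are dense in the space of integrable functions of $X$.*

*Proof of Theorem 6.* (a) We may assume that $X_1$ takes values in the positive integers. Let $X'(t)=X_1(t)\mathbf 1\{X_1(t)>m\}$. Since $H(P_1)<\infty$, we have $h(X')\le H(X'(0))\to0$ as $m\to\infty$. Choose $m$ with $h\le h(X_1)-h(X')$, and $p$ with $H(p)=h$. The Sinai–Thouvenot theorem gives an i.i.d. factor $U$ of $X_1$, with marginal $p$, that is independent of $X'$.

Apply Theorem 2 to $U$ with $f=(\mathbb P(X_1(0)=a|U))_{a\le m}$, obtaining a factor $Y$. Then $\mathbb P(X_1(0)=a|Y)$ is constant for $a\le m$ by construction, and for $a>m$ because $U$ is independent of $X'$. By Sinai's theorem, $X_2$ has a factor with the law of $Y$. Couple the two series over $Y$ and conclude as in Theorem 1.

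(b) Take both series from Lemma 7. In a pairwise independent coupling, $\mathbb E[F_1F_2]=\mathbb EF_1\,\mathbb EF_2$ whenever each $F_i$ is a finite sum of bounded functions of single samples of $X_i$. By density, the identity extends first to all bounded $F_1$ and then to all bounded $F_2$. $\square$

## 4 Examples

**Markov chains and string kernels**

For fair independent bits, the parity code $X_2(t)=X_1(t)+X_1(t+w)\bmod2$ already has the properties in Theorem 1(b). The theorem shows that the uniform law and the group structure play no role. Every mixing finite Markov chain has a factor with the same law as the chain and independent of each of its words of length $w$. The KCSD of this pair vanishes for every string kernel on such words, including the spectrum kernel on three symbols used in [1]. By [1, Proposition 2], no faithful graph without confounders describes the pair.

**Real-valued series**

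Suppose that the kernel on $X_1$ has finite rank, as linear and polynomial kernels on $\mathbb R^n$ do, and that the features of both series are square integrable. Apply Theorem 2 to the feature vector of $X_1(0)$ and couple over the resulting factor. Any two ergodic series of positive entropy thus have a stationary coupling with zero KCSD and a common i.i.d. factor of any finite entropy up to $\min\{h(X_1),h(X_2)\}$.

For characteristic kernels and continuous marginals, the answer depends on the dynamics. Theorem 6(b) gives series with uniform marginals on the circle for which pairwise independence implies independence. For i.i.d. uniform series, $X_2(t)=X_1(t)+X_1(t+1)\bmod1$ shows that it does not.

**Zero entropy**

Let $X(t)=\mathbf 1_{[0,\alpha)}(\Theta+t\alpha\bmod1)$, with $\Theta$ uniform and $\alpha\in(0,1)$ irrational. No Fourier coefficient of $\mathbf 1_{[0,\alpha)}$ vanishes, so the variables $X(t)$ span a dense subspace of $L^2$. As in Theorem 6(b), two such series are independent whenever they are pairwise independent. Positive entropy therefore cannot be dropped from the statement that a dependent coupling with zero KCSD exists.

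## 5 Conclusion

For ergodic symbolic series of positive entropy, no assumption on the separate laws can replace faithfulness in [1, Proposition 2]. Even with both laws known, a zero KCSD on windows of a fixed length gives no improvement on the trivial bound for the mutual information rate. Among ergodic positive-entropy series, the pairwise criterion can be sufficient for independence only when both marginals have infinite Shannon entropy, and for every such pair of marginals it is sufficient for some series.

The window length must be fixed before the coupling is built, so there is no conflict with consistent tests that use growing windows [5]. Our results concern the population operator and the means of its estimates. We make no claim about the fourth-order cumulants of the couplings or about the rejection rate of a particular shuffling test. The codes are non-explicit and use both past and future samples. We leave open whether they can be made causal, and under which conditions the coupling in Theorem 1(a) can be made ergodic.

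# Supplementary information

## Proof of Lemma 5

Let $\delta_0=\mathbb P(Y(0)\ne\varphi(U))$ and fix a small $\rho>0$. Constants in $O(\rho)$ depend only on $p$. Choose $\tilde f$ and a code $\tilde\varphi$, both depending only on the coordinates in some interval $[-L,L]$, with $\mathbb E|f-\tilde f|\le\rho$ and $\mathbb P(\varphi\ne\tilde\varphi)\le\rho$. Let $M\ge1$ bound $|\tilde f|$.

**A block map.** For large $n\ge1/\rho$, put $\ell=\lfloor(1-\rho)n\rfloor$ and $J=\{L+1,\dots,\ell\}$. Then $J$ has at least $(1-2\rho)n$ elements. For $t\in J$, the variables $\tilde f(\sigma^tU)$ and $\tilde\varphi(\sigma^tU)$ are functions of $U_{1:n}$, which we denote by $\tilde f_t$ and $\tilde\varphi_t$.

Let $\kappa(y|x)=\mathbb P(Y_{1:\ell}=y\mid U_{1:n}=x)$. Draw $g(x)\sim\kappa(\cdot|x)$ independently for each $x\in A^n$. For $\chi:A^n\to[-1,1]$ define
$$\mathrm{err}(\chi)=\sum_y\Big|\sum_xp^{\otimes n}(x)\,\chi(x)\big(\mathbf 1\{g(x)=y\}-\kappa(y|x)\big)\Big|.$$
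We bound its mean by the second moment argument used for soft covering [17]. The sets
$$\mathcal U=\{x:p^{\otimes n}(x)\le e^{-n(1-\rho/3)H(p)}\},\qquad\mathcal Y=\{y:p^{\otimes\ell}(y)\ge e^{-n(1-2\rho/3)H(p)}\}$$
have probabilities tending to one. The terms with $x\notin\mathcal U$ or $y\notin\mathcal Y$ therefore contribute $o(1)$ to $\mathbb E\,\mathrm{err}(\chi)$. By independence and the Cauchy–Schwarz inequality, the others contribute at most
$$\sum_{y\in\mathcal Y}\Big(\sum_{x\in\mathcal U}p^{\otimes n}(x)^2\kappa(y|x)\Big)^{1/2}\le\Big(\#\mathcal Y\cdot\max_{x\in\mathcal U}p^{\otimes n}(x)\Big)^{1/2}\le e^{-n\rho H(p)/6}.$$
Thus $\mathbb E\,\mathrm{err}(\chi)\to0$ uniformly in $\chi$.

Apply this to $\chi=1$, to the coordinates of $\tilde f_t/M$, and to the indicators $\mathbf 1\{\tilde\varphi_t=a\}$, averaging over $t\in J$. Balance gives $\mathbb E|\mathbb E[\tilde f_t|Y_{1:\ell}]|\le\rho$. Hence for large $n$ there is a single map $g$ such that $\Gamma=g(U_{1:n})$ satisfies

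- (i) the law of $\Gamma$ is within $\rho$ of $p^{\otimes\ell}$ in total variation;
- (ii) $\sum_{t\in J}\mathbb E\big|\mathbb E[\tilde f_t|\Gamma]\big|\le2\rho n$;
- (iii) $\sum_{t\in J}\mathbb P(\Gamma(t)\ne\tilde\varphi_t)\le(\delta_0+2\rho)n$.

Fix this $n$ and this $g$.

**The code.** Choose $K$ so large that $\zeta=\log(Kn+1)/(Kn)$ satisfies $\zeta\le\rho$ and $8M^2n\zeta\le\rho^2$. Take a Rokhlin tower of height $Kn$ and measure at least $1-\rho$, whose base $B$ is independent of $U_{1:Kn}$.

Whenever $\sigma^sU\in B$, cut $\{s+1,\dots,s+Kn\}$ into $K$ consecutive *blocks* of length $n$. On each block $I$, write $g(U_I)$ followed by $n-\ell$ copies of a fixed letter. Write the same letter outside the blocks. This rule commutes with the shift, so it defines a code $\psi$.

Call a time *good* if its position within a block belongs to $J$. A given time is good with probability at least $1-3\rho$. Since $B$ is independent of $U_{1:Kn}$, the content of a given interval has law $p^{\otimes n}$ conditionally on that interval being a block. It follows from (iii) that
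$$\mathbb P(\psi\ne\varphi)\le\delta_0+6\rho,$$
and from (i) that
$$\mathbb E[-\log p(\psi(U))]\le H(p)+O(\rho).\tag{6}$$

Let $\mathcal I$ be the set of blocks contained in $\{1,\dots,N\}$. For the same reason, every function $F$ on $A^n$ satisfies
$$\mathbb E\sum_{I\in\mathcal I}F(U_I)=\mathbb E[\#\mathcal I]\cdot\mathbb EF(U_{1:n}),\qquad (1-\rho)N-2n\le n\,\mathbb E[\#\mathcal I]\le N.\tag{7}$$
Let $Q$ consist of $\mathcal I$ and the first and last $n$ letters of $Y^\psi_{1:N}$. Visits to $B$ are at least $Kn$ apart, so $Q$ has at most
$$(Kn+1)^{N/(Kn)+2}(\#A)^{2n}=e^{\zeta N+o(N)}$$
possible values. The pairs $(Q,Y^\psi_{1:N})$ and $(Q,(g(U_I))_{I\in\mathcal I})$ generate the same $\sigma$-field $\mathcal F$.

**The defect.** By (i) and Fano's inequality,
$$H(U_{1:n}|\Gamma)=nH(p)-H(\Gamma)=O(\rho)n.$$
Compare the conditional law of $U_{1:N}$ given $\mathcal F$ with the following law. On each block $I\in\mathcal I$, draw a word independently from the law of $U_{1:n}$ given that $\Gamma$ equals the observed value $g(U_I)$. Draw the remaining letters uniformly. Gibbs' inequality and (7) give
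$$H(U_{1:N}|\mathcal F)\le\mathbb E[\#\mathcal I]\,H(U_{1:n}|\Gamma)+(\rho N+2n)\log\#A=O(\rho)N+o(N).$$
Since $NH(p)\le H(Q)+H(Y^\psi_{1:N})+H(U_{1:N}|\mathcal F)$, we obtain $h(Y^\psi)\ge H(p)-O(\rho)$. With (6), this gives $\Delta(\psi)=O(\rho)$.

**The bias.** Let $\omega(\rho)=\sup\{\int_E|f|\,d\mu:\mu(E)\le3\rho\}$, which tends to zero with $\rho$. Put $F(x)=(\tilde f_t(x))_{t\in J}$. Discard the times that are not good times of a block in $\mathcal I$, and replace $f$ by $\tilde f$ at the others. Duality between $\ell^1$ and $\ell^\infty$ gives
$$\mathbb E\big|\mathbb E[v_N(U)|\mathcal F]\big|\le(\rho+\omega(\rho))N+o(N)+\mathbb E\sum_{I\in\mathcal I}\langle s_I,F(U_I)\rangle,$$
where each $s_I$ has entries in $[-1,1]$ and is a function of $(Q,(g(U_{I'}))_{I'\in\mathcal I})$.

Write $F(x)=\bar F(g(x))+F^\circ(x)$, with $\bar F(y)=\mathbb E[F(U_{1:n})|\Gamma=y]$. By (7) and (ii), the terms involving $\bar F$ contribute at most $2\rho N$.

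For each possible value $\mathfrak q$ of $Q$, with set of blocks $\mathcal I_{\mathfrak q}$, define on the whole probability space
$$\Phi_{\mathfrak q}=\sum_{I\in\mathcal I_{\mathfrak q}}\big\langle s_I\big(\mathfrak q,(g(U_{I'}))_{I'\in\mathcal I_{\mathfrak q}}\big),\,F^\circ(U_I)\big\rangle,$$
setting $s_I=0$ at arguments that cannot occur. Here the blocks are deterministic and disjoint, and we do not condition on $Q=\mathfrak q$. Given $(g(U_I))_{I\in\mathcal I_{\mathfrak q}}$, the summands are therefore independent, centered and bounded by $2Mn$. There are at most $N/n$ of them, so Hoeffding's lemma shows that $\Phi_{\mathfrak q}$ is sub-Gaussian with variance proxy $4M^2nN$. The terms involving $F^\circ$ contribute
$$\mathbb E\Phi_Q\le\mathbb E\max_{\mathfrak q}\Phi_{\mathfrak q}\le\sqrt{8M^2nN(\zeta N+o(N))}\le\rho N+o(N).$$
Since $Y^\psi_{1:N}$ is $\mathcal F$-measurable, (1) gives $\beta(\psi)\le4\rho+\omega(\rho)$. Taking $\rho$ small enough proves the lemma. $\square$

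## Proof of Lemma 7

The idea is to let rare values of the series record long stretches of the past.

**Pieces and slots.** Choose a countable partition of the state space that has infinite entropy under $P$. Lay out in $(0,1]$ intervals whose lengths are the masses of its cells, in decreasing order from right to left. We call them *pieces* and take them closed on the right. There is a measurable map $\Lambda$ that carries Lebesgue measure to $P$ and sends each piece into its cell. Thus $\Lambda(x)$ identifies the piece containing $x$.

The length $\pi(x)$ of this piece is nondecreasing in $x$, and $\int_0^1\log_2(1/\pi)=\infty$. For $i\ge1$ let $D_i=(2^{-i},2^{1-i}]$ and $s_i=\pi(2^{1-i})$. We have $s_{i+1}\le\pi\le s_i$ on $D_i$, so $\sum_i2^{-i}\log_2(1/s_i)=\infty$. Consequently the integers
$$a_i=\max\{0,\lfloor\log_2(1/s_i)\rfloor-2i\}$$
satisfy $\sum_i2^{-i}a_i=\infty$. Choose positive integers $q_i\to\infty$ slowly enough that $\ell_i=\lfloor a_i/q_i\rfloor$ still satisfies $\sum_i2^{-i}\ell_i=\infty$.

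Divide $D_i$ into $2^{q_i\ell_i}$ equal intervals, called *slots*. If $\ell_i\ge1$, each slot has length at least $2^is_i$. At most two pieces meet a given slot without being contained in it, and together they cover a proportion at most $2^{1-i}$ of it.

**The series.** Let $\xi(t)$ be i.i.d. and uniform on $(0,1]$. When $\xi(t)\in D_i$, define $V(t)\in D_i$ as follows. The index of its slot is the word formed by the first $q_i$ binary digits of each of $\xi(t-1),\dots,\xi(t-\ell_i)$. Its position within that slot is the position of $\xi(t)$ within its own slot. Then $V(t)$ is uniform on $(0,1]$, and $X(t)=\Lambda(V(t))$ is a factor of $\xi$ with marginal $P$.

**Density.** Let $F$ be a function of the first $q$ digits of $\xi(-r),\dots,\xi(0)$. Such functions and their shifts are dense in the space of integrable functions of $\xi$. Take $i_0$ so large that $q_i\ge q$ for all $i\ge i_0$. For $t\ge1$ let
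$$E_t=\{\xi(t)\in D_i\text{ for some }i\ge i_0\text{ with }\ell_i\ge t+r\}.$$
These events are independent, and
$$S_n=\sum_{t=1}^n\mathbb P(E_t)\ \longrightarrow\ \sum_{i\ge i_0}2^{-i}(\ell_i-r)_+=\infty.$$

Let $E'_t\subset E_t$ be the event that, in addition, the piece containing $V(t)$ lies within one slot. This event is determined by $X(t)$. When it occurs, $X(t)$ determines the slot, and hence $F$. So $F\mathbf 1_{E'_t}=g_t(X(t))$ for a bounded function $g_t$.

We have $\mathbb P(E_t\setminus E_t')\le2^{1-i_0}\mathbb P(E_t)$, and the variance of $\sum_{t\le n}\mathbf 1_{E_t}$ is at most $S_n$. Therefore
$$\mathbb E\Big|\frac1{S_n}\sum_{t=1}^ng_t(X(t))-F\Big|\le\|F\|_\infty\big(S_n^{-1/2}+2^{1-i_0}\big).$$
Letting $n\to\infty$ and then $i_0\to\infty$ proves density among all integrable functions of $\xi$. In particular $X$ determines $\xi$, so $X$ is Bernoulli and has infinite entropy rate. $\square$
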